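# Large-Margin Separability and the Multi-Class Margin of a Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

A large multi-class kernel margin, the quantity maximized by the M³K algorithm, guarantees that an accurate predictor exists. We study the converse. If $c$ equiprobable classes are linearly separable with margin $\rho$, how large a kernel margin can be obtained by combining base kernels chosen in advance? With two classes, one kernel achieves order $\rho^2$, and $p$ kernels gain a factor of at most $O(\log p)$. With three or more classes, the best single kernel achieves only $c^{-\Theta(1/\rho^2)}$. Multiple kernels raise this to $\rho^{\Theta(1)}$ for three classes and to $\rho^{\Theta(\log(1/\rho))}$ for any fixed $c\ge4$. The last rate is attained with quasi-polynomially many base kernels and cannot be improved with $\exp(\rho^{-1.99})$ of them.

## 1. Introduction

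Several algorithms for learning with multiple kernels select a combination by a criterion that can be evaluated without training a classifier. The M³K algorithm of Cortes et al. (2013) uses the *multi-class kernel margin*, which compares the average similarity of a point to its own class with its average similarity to the closest other class. Its authors prove that a large kernel margin is sufficient for an accurate predictor to exist, and restrict the search to combinations whose kernel margin is at least $\gamma_0$. This leaves open whether such a combination exists when the problem is easy, and which base kernels would ensure that it does.

Related questions have been studied for two classes. Balcan & Blum (2006) and Srebro (2007) show that a large-margin kernel is also a good similarity function, provided that the averages may be reweighted according to the target. For unweighted averages, van Rooyen et al. (2015) observe that the criterion reduces to a distance between class means and that optimizing over several kernels selects just one. Kar (2013) raises a converse question for the pairwise criterion of Kumar et al. (2012). In the multi-class setting, the closest work is that of Beygelzimer et al. (2019), building on Klivans & Servedio (2008). They give a single kernel that turns multi-class separability into one-versus-all separability, with a quasi-polynomial loss of margin for fixed $c$. Their predictors are arbitrary elements of the Hilbert space, whereas the kernel margin requires the class means themselves to predict well.

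We present matching upper and lower bounds on the kernel margin that separability guarantees, up to constants in the exponents. They show that, starting with three classes, learning a combination is exponentially better than using any fixed kernel, including the uniform combination of any base kernels. No such gap exists for two classes. This is a worst-case counterpart of the observation by Cortes et al. (2013) that the uniform combination has been easier to beat in multi-class tasks. The bounds also show that, starting with four classes, an inverse-polynomial kernel margin cannot be guaranteed even with $\exp(\rho^{-1.99})$ base kernels.

## 2. Preliminaries

The input space is the unit ball $B_d$ of $\mathbb R^d$ and the classes are $1,\dots,c$. All kernels are positive semi-definite and, unless stated otherwise, satisfy $K(x,x)\le1$. We write $\psi\otimes\psi$ for the kernel $\psi(x)\psi(x')$, and $K_\mu=\sum_{k=1}^p\mu_kK_k$ for $\mu$ in the probability simplex $\Delta_1$.

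For a distribution $D$ over labeled points, Cortes et al. (2013) define
$$h_K(x,y)=\mathrm E_{(x',y')\sim D}[K(x,x')\mid y'=y],\qquad \gamma_K(x,y)=h_K(x,y)-\max_{y'\ne y}h_K(x,y'),$$
and the multi-class kernel margin $\overline\gamma_K(D)=\mathrm E_D[\gamma_K(x,y)]$. Since $|K|\le1$, changing each class-conditional distribution by at most $\epsilon$ in total variation changes
$$\gamma_K(x,y)\text{ by at most }4\epsilon,\qquad \overline\gamma_K\text{ by at most }8\epsilon.\tag{1}$$

For $0<\rho\le1$, let $\mathcal D_d(c,\rho)$ be the set of distributions with equiprobable classes for which some $w_1,\dots,w_c\in B_d$ satisfy, almost surely,
$$(w_y-w_{y'})\cdot x\ge\rho\quad\text{for all }y'\ne y.\tag{2}$$
Because the classes are equiprobable, none of our negative results is caused by a rare class. Asymptotic statements are for fixed $c$ and $\rho\to0$.

## 3. Guaranteed kernel margin

**Definition 1** (guaranteed kernel margin). *The kernel margin guaranteed with $p$ base kernels is*
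$$\Gamma_c(\rho,p)=\inf_d\ \sup_{K_1,\dots,K_p}\ \inf_{D\in\mathcal D_d(c,\rho)}\ \mathrm E\Big[\max_{\mu\in\Delta_1}\overline\gamma_{K_\mu}(D)\Big].$$
*The base kernels may be random, and the expectation is over their draw. They may depend on $c$, $\rho$ and $d$, but not on $D$.*

This quantity is non-decreasing in $p$. For $c=2$, the linear kernel has $\overline\gamma_K=\frac12\|m_1-m_2\|^2$, where $m_y$ is the mean of class $y$. By (2), this is at least $\rho^2/2$. The following theorem, proved in Sections 4 and 5, shows how the picture changes with more classes.

**Theorem 1.** *Fix $c$ and $\tau\in(0,2)$. There is a constant $A=A(c)$ such that, for all sufficiently small $\rho$:*

1. *For $c=2$ and all $p$, we have $\rho^2/2\le\Gamma_2(\rho,p)\le64e\rho^2\log(ep)$.*
2. *For $c\ge3$, we have $c^{-1-2/\rho^2}\le\Gamma_c(\rho,1)\le c^{-1/(256\rho^2)}$.*
3. *For $c=3$ and $\rho^{-A}\le p\le\exp(\rho^{-2+\tau})$, we have $\Gamma_3(\rho,p)=\rho^{\Theta(1)}$.*
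4. *For $c\ge4$ and $\rho^{-A\log(1/\rho)}\le p\le\exp(\rho^{-2+\tau})$, we have $\Gamma_c(\rho,p)=\rho^{\Theta(\log(1/\rho))}$.*

*The implied constants depend only on $c$ and $\tau$.*

The exponent $2$ in the range of $p$ is optimal: Section 4.2 obtains a constant kernel margin from $\exp(O(\rho^{-2}\log(1/\rho)))$ base kernels.

## 4. Constructions

### 4.1. A single kernel

**Proposition 1.** *Let $K(x,x')=e^{-\beta\|x-x'\|^2}$ with $\beta=\rho^{-2}\log c$. Then $\overline\gamma_K(D)\ge c^{-1-2/\rho^2}$ for all $D\in\mathcal D_d(c,\rho)$.*

*Proof.* Let $m_y$ be the mean of class $y$ in feature space, and $v$ the unit vector along $w_y-w_{y'}$. For $x$ in class $y$ and $x'$ in class $y'$, (2) gives $v\cdot(x-x')\ge\rho$. Thus $\|x-x'-\rho v\|^2\le\|x-x'\|^2-\rho^2$, that is, $K(x,x')\le K(x,x'+\rho v)/c$.

Translating a class does not change the norm of its mean in feature space. The Cauchy–Schwarz inequality therefore gives $0\le\langle m_y,m_{y'}\rangle\le\|m_y\|\|m_{y'}\|/c$. Bounding the maximum in $\gamma_K$ by a sum,
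$$\overline\gamma_K\ge\frac1c\sum_y\Big(\|m_y\|^2-\sum_{y'\ne y}\langle m_y,m_{y'}\rangle\Big)\ge\frac1{c^2}\sum_y\|m_y\|^2.$$
Two independent points of one class satisfy $\mathrm E\|x-x'\|^2\le2$, so $\|m_y\|^2\ge e^{-2\beta}$ by Jensen's inequality. □

### 4.2. A family of base kernels

Draw independent standard Gaussian vectors $g_1,\dots,g_N$, and let $\phi_i(x)=\operatorname{sgn}(g_i\cdot x)$ be the usual random hyperplane features. Let $\mathcal P_n$ be the set of polynomials in $\phi_1,\dots,\phi_N$ of degree at most $n$ whose coefficients have $L_1$ norm at most $1$. These functions are bounded by $1$, and $\mathcal P_n\mathcal P_{n'}\subseteq\mathcal P_{n+n'}$.

Our family $\mathcal K(n,M)$ consists of the kernels $\psi\otimes\psi$ such that $\psi\in\mathcal P_n$ has at most $c+1$ non-zero coefficients, all multiples of $1/M$. It contains the zero kernel, so its best kernel margin is never negative. Its size satisfies
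$$|\mathcal K(n,M)|\le\big((N+1)^n(2M+1)\big)^{c+1}.\tag{3}$$
The following lemma shows that this family reproduces the scores $h_K$ of a much larger set of kernels.

**Lemma 1.** *Let $K$ be a convex combination of kernels $\psi\otimes\psi$ with $\psi\in\mathcal P_n$. For any distribution, some convex combination $K_\mu$ of $\mathcal K(n,M)$ satisfies $|\gamma_{K_\mu}-\gamma_K|\le4(c+1)/M$ everywhere.*

*Proof.* Fix $\psi\in\mathcal P_n$. The coefficient vectors of the elements of $\mathcal P_n$ with the same $c$ class means as $\psi$ form a section of the $L_1$ ball by $c$ linear equations. Each vertex of this section lies on a face of the ball of dimension at most $c$, and so has at most $c+1$ non-zero coordinates.

Write $\psi=\sum_l\lambda_l\psi_l$ as a convex combination of these vertices. Then
$$\sum_l\lambda_lh_{\psi_l\otimes\psi_l}(x,y)=\sum_l\lambda_l\psi_l(x)\,\mathrm E[\psi\mid y]=h_{\psi\otimes\psi}(x,y).$$
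Rounding the coefficients of $\psi_l$ toward zero to multiples of $1/M$ changes $\psi_l\otimes\psi_l$ by at most $2(c+1)/M$. The claim follows since $h_K$ is linear in $K$. □

**Lemma 2.** *Let $D$ satisfy (2) and let $\epsilon=e^{-N\rho^2/256}$. With probability at least $1-c^2\epsilon$, there are $f_1,\dots,f_c\in\mathcal P_1$ such that all but a fraction $\epsilon$ of each class $y$ satisfies*
$$f_y(x)-f_{y'}(x)\ge\rho/2\quad\text{for all }y'\ne y.\tag{4}$$

*Proof.* Take $f_y=\frac1N\sum_i(g_i\cdot w_y)\phi_i$. The $L_1$ norm of its coefficients has mean at most $\sqrt{2/\pi}<0.8$. By Gaussian concentration, it exceeds $1$ with probability at most $e^{-N/50}\le\epsilon$.

Fix $(x,y)$ satisfying (2), and let $v=w_y-w_{y'}$. The variable $(g_i\cdot v)\phi_i(x)$ is distributed as $v_1|G|+v_2G'$, where $G,G'$ are independent standard Gaussians, $v_1=v\cdot x/\|x\|\ge\rho$, and $v_1^2+v_2^2\le4$. This is a $2$-Lipschitz function of $(G,G')$ with mean at least $3\rho/4$. Hence $f_y(x)-f_{y'}(x)<\rho/2$ with probability at most $e^{-N\rho^2/128}=\epsilon^2$.

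By Markov's inequality, (4) fails on more than a fraction $\epsilon$ of a given class with probability at most $(c-1)\epsilon$. A union bound completes the proof. □

We denote by $D'$ the distribution obtained by conditioning each class on (4).

Lemma 2 also proves the claim following Theorem 1. Take $N=\lceil256\rho^{-2}\log(4c^2)\rceil$ and round the coefficients of the $f_y$ to multiples of $\rho/(8N)$. The resulting classifier $\hat y=\operatorname{argmax}_yf_y$ is correct on $D'$. The kernel $1_{\hat y(x)=\hat y(x')}$ therefore has margin $1$ on $D'$, and at least $1/2$ on $D$ by (1). There are $\exp(O(\rho^{-2}\log(1/\rho)))$ possible such kernels. With the zero kernel added, they give $\Gamma_c\ge3/8$.

In the rest of this section, $N=\lceil\rho^{-3}\rceil$, so that $\epsilon\le e^{-1/(256\rho)}$.

### 4.3. Three classes

With three classes, it suffices to choose a suitable inner product on the differences $f_i-f_j$.

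**Theorem 2.** *For some $p=O(\rho^{-40})$, we have $\Gamma_3(\rho,p)=\Omega(\rho^7)$.*

*Proof.* We work under $D'$ and set $\theta=\rho/2$. For $x$ in class $y$, let $u(x)=(f_y(x)-f_j(x))_{j=1}^3$. Then $u_y=0$ and the other two coordinates lie in $[\theta,2]$. Write the class means of $u$ as
$$m_1=(0,\beta_2,\alpha_3),\qquad m_2=(\alpha_1,0,\beta_3),\qquad m_3=(\beta_1,\alpha_2,0).$$
This notation is invariant under cyclic shifts of the indices. Let $t_j=\alpha_j+\beta_j\in[2\theta,4]$, $\delta_j=\alpha_j-\beta_j$ and $\delta=\max_j|\delta_j|$. With sums over the three cyclic shifts $(i,j,k)$ of $(1,2,3)$, define
$$\langle u,u'\rangle=\sum t_k(u_i-u_j)(u'_i-u'_j),\qquad K=\sum t_k\,(f_i-f_j)\otimes(f_i-f_j).$$
We normalize $K$ at the end. We have $h_K(x,y)=\langle u(x),m_y\rangle$. The numbers $H_y=\langle e_3,m_y\rangle$ satisfy
$$\begin{aligned}
H_1-H_2&=(t_1+t_2)\delta_3+\tfrac12(t_2\delta_1+t_1\delta_2),\\
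H_1-H_3&=(t_1+t_2)\alpha_3+t_2\beta_1+t_1\delta_2\ \ge\ t_1(\alpha_3+\delta_2),\\
H_2-H_3&=(t_1+t_2)\beta_3+t_1\alpha_2-t_2\delta_1\ \ge\ t_2(\beta_3-\delta_1).
\end{aligned}\tag{5}$$

Suppose first that $\delta\le\theta^3/8$. By (5), $|H_1-H_2|\le12\delta$ and the other two differences are at least $6\theta^2-4\delta$. By cyclic symmetry, for $x$ in class $y$ and $\{y,j,k\}=\{1,2,3\}$,
$$\langle u,m_y-m_j\rangle=u_j\langle e_j,m_y-m_j\rangle+u_k\langle e_k,m_y-m_j\rangle\ge6\theta^3-32\delta\ge2\theta^3.$$

Suppose next that $\delta>\theta^3/8$. Since $u\ge0$, exchanging the minimum with the sum over coordinates gives
$$3\overline\gamma_K\ge\sum_j\sum_{y\ne j}m_{y,j}\min_{y'\ne y}\langle e_j,m_y-m_{y'}\rangle.$$
The term $j=3$ equals $\delta_3(H_1-H_2)-\alpha_3(H_3-H_2)_+-\beta_3(H_3-H_1)_+$. By (5) and the inequality $ab_+\le(a+b)^2/4$, it is at least
$$\delta_3(H_1-H_2)-\frac{t_2}4(\delta_1+\delta_3)^2-\frac{t_1}4(\delta_2+\delta_3)^2=\frac{t_1}4(3\delta_3^2-\delta_2^2)+\frac{t_2}4(3\delta_3^2-\delta_1^2).$$
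Summing over cyclic shifts yields $3\overline\gamma_K\ge\frac12\sum t_k(\delta_i^2+\delta_j^2)\ge2\theta\delta^2$.

In both cases, $\overline\gamma_K(D')\ge\theta^7/96$. Dividing $K$ by $4(t_1+t_2+t_3)\le48$ gives a kernel to which Lemma 1 applies with $n=1$. Taking $M$ to be a sufficiently large multiple of $\rho^{-7}$, the theorem follows from Lemma 2, (1) and (3). □

### 4.4. Any number of classes

In general we use the rational approximation of the sign function due to Newman (1964) and clear its denominators. This device comes from Beigel et al. (1995) and was applied to margins by Klivans & Servedio (2008). The common denominator can have very different averages on different classes. We therefore build a kernel whose sign alone indicates whether two points share a class.

**Theorem 3.** *For every $c\ge2$ and some $p=\exp(O(\log^2(1/\rho)))$, we have $\Gamma_c(\rho,p)\ge\exp(-O(\log^2(1/\rho)))$.*

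*Proof.* Let $L=\lceil\log_2(4/\rho)\rceil$, $k=\lceil\log_9(8c^2)\rceil$, and
$$P(t)=\frac12\prod_{i=0}^L\Big(\frac{t+2^{-i}}2\Big)^{2k}.$$
For $t\in[\rho/4,1]$, all the ratios $|2^{-i}-t|/(2^{-i}+t)$ are at most $1$, and one of them is at most $1/3$. Thus $0\le P(-t)\le9^{-k}P(t)$.

Let $P_{ab}=P((f_a-f_b)/2)$ and $Q=\prod_{a<b}(P_{ab}+P_{ba})$. Since $P(t)\ge P(0)$ for $t\ge0$,
$$Q\ge q:=P(0)^{\binom c2}=\exp(-O(\log^2(1/\rho))).$$
Consider a tournament in which $a$ beats $b$ with probability $P_{ab}/(P_{ab}+P_{ba})$, independently for each pair. Let $\pi_a(x)$ be the probability that $a$ wins all its matches. Then $\sum_a\pi_a\le1$, and both $Q$ and $Q\pi_a$ belong to $\mathcal P_n$ for $n=2k(L+1)\binom c2$. If $(x,y)$ satisfies (4), then $\pi_y\ge1-c9^{-k}$, so $\|\pi(x)-e_y\|_1\le1/(4c)$.

Define $\psi_a=Q(\pi_a-1/c)/2\in\mathcal P_n$ and $K=\frac1c\sum_a\psi_a\otimes\psi_a$, so that
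$$K(x,x')=\frac{Q(x)Q(x')}{4c}\Big(\pi(x)-\frac{\mathbf 1}c\Big)\cdot\Big(\pi(x')-\frac{\mathbf 1}c\Big).$$
When $(x,y)$ and $(x',y')$ satisfy (4), the dot product is within $1/(2c)$ of $1_{y=y'}-1/c$. Hence $K$ is at least $q^2/(16c)$ within a class and negative across classes. Under $D'$, this gives $\gamma_K(x,y)\ge q^2/(16c)$ almost surely.

Lemma 1 with $M=\lceil128c(c+1)/q^2\rceil$ preserves half of this margin. Since $\epsilon=o(q^2)$, the theorem follows from Lemma 2, (1) and (3). □

The proof gives more than a bound on the average margin. By (1), the predictor $h_{K_\mu}$ is correct under $D$ at every point satisfying (4), so its error is at most $e^{-1/(256\rho)}$. The argument also applies to classes with unequal probabilities.

## 5. Upper bounds

In this section we reduce bounds for arbitrary kernels to statements about polynomials in a few variables. Averaging a kernel over symmetries and isolating its low-degree part is a standard approach; see, for example, Daniely et al. (2014). Here a linear function already separates the data, so inapproximability by polynomials is not the obstacle. We must instead use the fact that the predictor is formed from the class means.

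### 5.1. General reduction

A *template* is a finitely supported random triple $(s,y,z)$, where $s\in[-1,1]^r$, the class $y$ is uniform, and $z\ne y$ is a rival class. We call it *$\rho$-separable* if some $v_1,\dots,v_c\in[-1,1]^r$ satisfy $\frac1r(v_y-v_{y'})\cdot s\ge2\rho$ almost surely for all $y'\ne y$. For functions $F,G$ with values in a Hilbert space, define the bilinear form
$$\Lambda(F,G)=\mathrm E\big\langle F(s),\overline G_y-\overline G_z\big\rangle,\qquad\overline G_a=\mathrm E[G(s)\mid y=a].$$

To embed a template in dimension $d$, draw $b\in\{1,\dots,r\}^d$ and $\sigma\in\{\pm1\}^d$ uniformly. Given $(s,y,z)$, let $\xi\in\{\pm1\}^d$ have independent coordinates with means $\sigma_is_{b_i}$, and set $x=\xi/\sqrt d$. Let $D_{b,\sigma}$ be the law of $(x,y)$ for fixed $b,\sigma$.

On these points, a feature map of $K$ has a Fourier expansion $\sum_{S\subseteq\{1,\dots,d\}}\widehat\Phi_S\prod_{i\in S}\xi_i$ with $\sum_S\|\widehat\Phi_S\|^2\le1$. Its mean given $s$ is
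$$F_K(s)=\sum_S\widehat\Phi_S\prod_{i\in S}\sigma_is_{b_i},\qquad\|F_K(s)\|\le1.\tag{6}$$

**Lemma 3.** *Suppose that a $\rho$-separable template satisfies $\mathrm E_{b,\sigma}\max_k\Lambda(F_{K_k},F_{K_k})\le\beta$ for all $d$ and all $K_1,\dots,K_p$. Then $\Gamma_c(\rho,p)\le\beta$.*

*Proof.* We have $\overline\gamma_K(D_{b,\sigma})\le\mathrm E[h_K(x,y)-h_K(x,z)]=\Lambda(F_K,F_K)$. The middle expression is linear in $K$, so $\mathrm E_{b,\sigma}\max_\mu\overline\gamma_{K_\mu}(D_{b,\sigma})\le\beta$.

Let $w_y=(\sigma_iv_{y,b_i})_{i\le d}/\sqrt d\in B_d$. Given $(s,y)$, over the draw of $b,\sigma,\xi$, the quantity $(w_y-w_{y'})\cdot x$ is an average of $d$ independent variables in $[-2,2]$ with mean at least $2\rho$. Let $\epsilon_{b,\sigma}$ be the largest fraction of a class on which (2) fails. Hoeffding's inequality gives $\mathrm E\,\epsilon_{b,\sigma}\le c^2e^{-d\rho^2/8}$.

Take $d$ large enough that this is less than $1$. If $\epsilon_{b,\sigma}<1$, condition each class on (2) to obtain a member of $\mathcal D_d(c,\rho)$. Otherwise, replace $D_{b,\sigma}$ by any member of that set. By (1) and averaging, for every random family of base kernels some $D\in\mathcal D_d(c,\rho)$ has
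$$\mathrm E\max_\mu\overline\gamma_{K_\mu}(D)\le\beta+8c^2e^{-d\rho^2/8}.\tag{7}$$
Letting $d\to\infty$ concludes the proof. □

**Lemma 4.** *Suppose that $\|s\|_\infty\le\eta$ and $\kappa:=2\eta^2\log(ep)\le1$. For an integer $J\ge0$, let $R_k$ be the sum of the terms of $F_{K_k}$ with $|S|>J$. Then*
$$\mathrm E_{b,\sigma}\max_k\mathrm E_s\|R_k(s)\|^2\le e\,\kappa^{J+1}.$$

*Proof.* The hypercontractive inequality (Bonami, 1970) states that, for $q\ge2$,
$$\Big(\mathrm E_\sigma\Big\|\sum_Sa_S\prod_{i\in S}\sigma_i\Big\|^q\Big)^{2/q}\le\sum_S(q-1)^{|S|}\|a_S\|^2.$$
The Hilbert space version used here follows from the scalar one by the triangle inequality in $L_{q/2}$. Take $q=2\log(ep)$. For fixed $b$ and $s$,
$$\mathrm E_\sigma\max_k\|R_k(s)\|^2\le\Big(\sum_k\mathrm E_\sigma\|R_k(s)\|^q\Big)^{2/q}\le p^{2/q}\kappa^{J+1}\le e\,\kappa^{J+1}.$$
Averaging over $b$ and $s$ gives the claim. □

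**Proposition 2.** *For all $c$ and $p$, we have $\Gamma_c(\rho,p)\le16ec^2\rho^2\log(ep)$.*

*Proof.* Let $\kappa=8c^2\rho^2\log(ep)$. We may assume $\kappa\le1$, since $\Gamma_c\le2$. Take $r=c$, $s=2c\rho e_y$, $v_y=e_y$, and $z$ uniform among the other classes. The pair $(y,z)$ is exchangeable, so with $J=0$ and $F=F_{K_k}$,
$$\Lambda(F,F)=\tfrac12\mathrm E\|\overline F_y-\overline F_z\|^2\le2\,\mathrm E\|R_k(s)\|^2.$$
Lemmas 3 and 4 give the bound $2e\kappa$. □

Together with the linear kernel and Theorem 2, this proves parts 1 and 3 of Theorem 1.

### 5.2. A single kernel

**Theorem 4.** *For $c\ge3$ and sufficiently small $\rho$, we have $\Gamma_c(\rho,1)\le c^{-1/(256\rho^2)}$.*

*Proof.* Assume $\rho\le1/6$. Choose $r$ and pairwise orthogonal vectors $\chi_0,\dots,\chi_c\in\{\pm1\}^r$. Let $a_1=a_2=1$ and $a_y=c^{-1/2}$ for $y\ge3$. In class $y$, set $s=\frac t2\chi_0+2\rho\chi_y$, where $t\in\{0,1\}$ has mean $a_y$. The rival is $z(1)=2$, and $z(y)=1$ for $y\ge2$. This template is $\rho$-separable with $v_y=\chi_y$, and two of its points satisfy $s\cdot s'/r=tt'/4+4\rho^21_{y=y'}$.

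By (6),
$$\mathrm E_{b,\sigma}\langle F_K(s),F_K(s')\rangle=\sum_jW_j\,(s\cdot s'/r)^j,\qquad W_j=\sum_{|S|=j}\|\widehat\Phi_S\|^2.$$
Hence $\mathrm E_{b,\sigma}\Lambda(F_K,F_K)=\sum_jW_j\Lambda_j$, where $\Lambda_0=0$ and, for $j\ge1$,
$$\Lambda_j=\frac1c\sum_y\Big[a_y^2\big(\tfrac14+4\rho^2\big)^j+(1-a_y^2)(4\rho^2)^j-a_ya_{z(y)}4^{-j}\Big].$$
Let $U=\sum_ya_y^2$ and $V=\sum_ya_ya_{z(y)}$. Then
$$\frac VU=1+\frac{(c-2)(\sqrt c-1)}{3c-2}\ge1+\frac{\sqrt c-1}7\ge c^{1/14}.$$
For $1\le j\le(\log c)/(256\rho^2)$ we have $(1+16\rho^2)^j\le c^{1/16}$. Thus, for small $\rho$,
$$c\,4^j\Lambda_j\le U(c^{1/16}-c^{1/14})+16c\rho^2\le0.$$
For larger $j$, we have $\Lambda_j\le(\frac14+4\rho^2)^j\le e^{-j}\le c^{-1/(256\rho^2)}$. Since $\sum_jW_j\le1$, Lemma 3 concludes the proof. □

With Proposition 1, this proves part 2 of Theorem 1. A Gaussian kernel is therefore optimal among all single kernels, up to an absolute constant in the exponent.

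### 5.3. Four or more classes

We now construct a separable template on which $\Lambda$ is antisymmetric for all polynomials of logarithmic degree. The first lemma solves a finite version of this problem. It is the only step that requires four classes.

**Lemma 5.** *For $c\ge4$, there are $c\times c$ matrices $A^0,\dots,A^{c-1}$ with zero diagonals such that:*

- *The off-diagonal entries of $A^j$ are positive in the rows $y>j$ and negative in row $y=j$.*
- *The vectors $m^j=A^j\mathbf 1$ and $u^j=m^j-(A^j)^\top\mathbf 1$ satisfy $m^0=\mathbf 1$ and*
$$m^i\cdot u^j+m^j\cdot u^i=0\quad\text{for all }i,j.\tag{8}$$

*Proof.* Let all off-diagonal entries of $A^0$ equal $1/(c-1)$. Then $u^0=0$. Since $\mathbf 1\cdot u^j=0$ always holds, (8) holds whenever one index is $0$.

Let $m^1=(-1,3,6,\dots,6)$ and $A^1=\operatorname{diag}(m^1)B$, where $B$ is row-stochastic with zero diagonal. Then
$$m^1\cdot u^1=\sum_ym^1_y\big(m^1_y-(Bm^1)_y\big).$$
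For $B=A^0$, this is a positive multiple of the variance of the entries of $m^1$. Since at least two entries equal $6$, there is also a choice of $B$ with $Bm^1=6\cdot\mathbf 1$, for which the sum is $7-9<0$. Some strict convex combination of these two choices gives $m^1\cdot u^1=0$, and its off-diagonal entries are positive.

Next choose $m^2,\dots,m^{c-1}$ with $m^j_j<0$ and $m^j_y>0$ for $y>j$. These conditions define non-empty open sets. We can therefore make $m^0,\dots,m^{c-1}$ linearly independent. Since $c-1\ge3$, we can also make $m^0,m^1,m^2$ remain independent after their first coordinate is deleted.

For $j=2,\dots,c-1$ in turn, start from any $A^j$ with row sums $m^j$ and the required signs. Row $1$ has no sign constraint. Adding to it a vector $v$ with $v_1=0$ and $\mathbf 1\cdot v=0$ preserves $m^j$ and changes $u^j$ by $-v$. For $j\ge3$, row $2$ is also unconstrained, and the two rows together allow any change of $u^j$ orthogonal to $\mathbf 1$.

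In both cases, the independence conditions let us assign arbitrary values to $m^1\cdot u^j,\dots,m^j\cdot u^j$. Set $m^i\cdot u^j=-m^j\cdot u^i$ for $1\le i<j$, and $m^j\cdot u^j=0$. □

The next lemma realizes these matrices as moments. It uses discrete log-normal weights, as in Stieltjes' classical example of an indeterminate moment problem. Related constructions underlie lower bounds for rational approximation (Sherstov, 2013).

**Lemma 6.** *For $c\ge4$, there is $C=C(c)>1$ with the following property. For every integer $J\ge0$ with $\eta:=\rho C^{J+1}\le1$, there is a $\rho$-separable template with $\|s\|_\infty\le\eta$ such that $\Lambda(P,P)=0$ for all Hilbert space-valued polynomials $P$ of degree at most $J$.*

*Proof.* Let $r=c-1$. For $\omega\in\{\pm1\}^r$, let $y(\omega)$ be the first index at which $\omega$ is negative, or $c$ if there is none. For $\alpha\in\{0,\dots,J\}^r$, let $j(\alpha)$ be the last index at which $\alpha$ is odd, or $0$ if there is none.

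On the set $\{\omega:y(\omega)=y\}$, the monomial $\omega^\alpha$ equals $1$ if $y>j(\alpha)$, equals $-1$ if $y=j(\alpha)$, and takes both signs if $y<j(\alpha)$. By the sign conditions of Lemma 5, there are positive numbers $n_{\omega,z}(\alpha)$ such that
$$\sum_{\omega:\,y(\omega)=y}\omega^\alpha n_{\omega,z}(\alpha)=A^{j(\alpha)}_{yz}\qquad(z\ne y).$$
We choose them to depend on $\alpha$ only through the parities of its entries. They then lie in $[1/L,L]$ for some $L\ge1$ independent of $J$.

Consider the matrix $T_{\alpha\beta}=\lambda^{-\|\alpha-\beta\|_2^2}$ indexed by $\{0,\dots,J\}^r$. For a sufficiently large $\lambda=\lambda(c)$,
$$\|T-I\|_{\infty\to\infty}\le\Big(1+\frac2{\lambda-1}\Big)^r-1\le\frac1{3L^2}.$$
By the Neumann series, $\nu_{\omega,z}=T^{-1}n_{\omega,z}$ is within $1/(2L)$ of $n_{\omega,z}$ in every coordinate, and is therefore positive.

For each $\omega$, $\beta$ and $z\ne y(\omega)$, assign mass $\frac1c\lambda^{-\|\beta\|_2^2}\nu_{\omega,z}(\beta)$ to the triple $(s,y(\omega),z)$ with $s_l=\eta\,\omega_l\lambda^{2(\beta_l-J)}$. Completing the square in the exponent gives
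$$\mathrm E\big[s^\alpha1_{y=a,\,z=a'}\big]=\frac{M_\alpha}c\,A^{j(\alpha)}_{aa'},\qquad M_\alpha=(\eta\lambda^{-2J})^{\|\alpha\|_1}\lambda^{\|\alpha\|_2^2}.\tag{9}$$
The case $\alpha=0$ shows that the masses sum to $1$ and that $y$ is uniform.

Let $P=\sum_\alpha P_\alpha s^\alpha$ and $V_j=\sum_{\alpha:\,j(\alpha)=j}M_\alpha P_\alpha$. By (9), $\overline P_a=\sum_im^i_aV_i$, and
$$\Lambda(P,P)=\frac1c\sum_{i,j}\langle V_i,V_j\rangle\sum_{a,a'}A^j_{aa'}(m^i_a-m^i_{a'})=\frac1c\sum_{i,j}\langle V_i,V_j\rangle\,m^i\cdot u^j.$$
This vanishes by (8), since $\langle V_i,V_j\rangle$ is symmetric in $i$ and $j$.

It remains to check separability. Let $\zeta=\lambda^{-2J}/4$, so that $4\zeta\eta\le|s_l|\le\eta$. Let $v_{y,l}$ equal $\zeta^{l-1}$ for $l<y$, $-\zeta^{l-1}$ for $l=y$, and $0$ for $l>y$.

Take $s$ in class $y$ and $l=\min(y,y')$. In $(v_y-v_{y'})\cdot s$, the coordinates before $l$ cancel. Coordinate $l$ contributes $2\zeta^{l-1}|s_l|\ge8\eta\zeta^l$, and the later ones contribute at most $2\eta\zeta^l$ in absolute value. The total is at least $6\eta\zeta^r$, which exceeds $2r\rho$ for $C=r(4\lambda^2)^r$. □

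**Theorem 5.** *Let $c\ge4$, let $C$ be as in Lemma 6, and suppose that $\theta:=\rho\sqrt{2\log(ep)}\le C^{-2}$. Then*
$$\Gamma_c(\rho,p)\le11c\,\exp\Big(-\frac{\log^2(1/\theta)}{8\log C}\Big).$$

*Proof.* Use the template of Lemma 6 with
$$J+1=\Big\lfloor\frac{\log(1/\theta)}{2\log C}\Big\rfloor\ge\frac{\log(1/\theta)}{4\log C}.$$
Then $\kappa=2\eta^2\log(ep)=\theta^2C^{2(J+1)}\le\theta$. In particular, $\eta\le1$.

Write $F_k=F_{K_k}=P_k+R_k$, with $R_k$ as in Lemma 4, and let $t_k=\mathrm E_s\|R_k(s)\|$. Since $P_k$ has degree at most $J$, we have $\Lambda(P_k,P_k)=0$. Moreover, $\|F_k\|\le1$, $\mathrm E_s\|P_k(s)\|\le1+t_k$, and each class mean of $R_k$ has norm at most $ct_k$. Therefore
$$\Lambda(F_k,F_k)=\Lambda(R_k,F_k)+\Lambda(P_k,R_k)\le2t_k+2ct_k(1+t_k)\le3ct_k+2ct_k^2.$$
By Lemma 4, $\mathrm E\max_kt_k^2\le e\theta^{J+1}$. Hence
$$\mathrm E_{b,\sigma}\max_k\Lambda(F_k,F_k)\le c(3\sqrt e+2e)\,\theta^{(J+1)/2}\le11c\,\theta^{(J+1)/2}.$$
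Lemma 3 concludes the proof. □

For $p\le\exp(\rho^{-2+\tau})$ we have $\theta\le2\rho^{\tau/2}$, so Theorems 3 and 5 prove part 4 of Theorem 1. By (7), dimension $d=\lceil\rho^{-3}\rceil$ already suffices for this part.

The theorem has a direct consequence for the set $\mathcal M_1=\{\mu\in\Delta_1:\overline\gamma_{K_\mu}\ge\gamma_0\}$ on which the analysis of M³K is based. Let $c\ge4$, let $\gamma_0$ be any fixed power of $\rho$, and let $\rho$ be small. For every fixed family of at most $\exp(\rho^{-2+\tau})$ base kernels in this dimension, there is a problem in $\mathcal D_d(c,\rho)$ for which $\mathcal M_1$ is empty. This holds even when the family contains the linear kernel, which separates the classes with margin $\rho$.

## 6. Conclusion

We determined, up to constants in the exponents, how large a multi-class kernel margin follows from linear separability. A single kernel is nearly optimal for two classes. From three classes on, combining kernels gives an exponential improvement. From four classes on, a quasi-polynomial loss remains until the number of base kernels approaches $\exp(\rho^{-2})$.

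Our results leave open the exact exponent for three classes and the smallest number of base kernels needed to reach the rates of Theorem 1. They also concern base kernels chosen before the data is seen. It would be interesting to know how much can be gained from base kernels built from unlabeled data.
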